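\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\bv{{\bf v}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cA{{\mathcal A}}
\def\cF{{\mathcal F}}
\def\cS{{\mathcal S}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mS{{\mathbb S}}
\def\hp{\hat p}
\def\hq{\hat q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\par\medskip\noindent\emph{\underline{#1}}\par\nopagebreak\smallskip\noindent\ignorespaces}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Which Parisi order parameters occur in generic bilinear models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

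We study the Hamiltonian $\y^TG\x$, where $G$ is an $m\times n$ standard Gaussian matrix and $\x$ and $\y$ range over arbitrary sets of unit vectors. The replica treatment of these models in \cite{Sto23} describes the two sides by two Parisi matrices and assumes that they have the same block sizes. For every positive temperature and every ratio $\alpha=\lim m/n\in(0,\infty)$, we determine \emph{exactly} which pairs of Parisi order parameters occur. The answer is an explicit system of inequalities between the entries and the eigenvalues of the two matrices. The inequalities hold in every model whose overlaps have a limit of Parisi form. Conversely, each of their solutions, with finitely or infinitely many levels, describes the limiting overlaps of the unperturbed Gibbs measure on some deterministic finite sets. It follows that, in a limit of Parisi form, the two sides have the same block sizes and comparable jumps as long as neither overlap has reached one, and that this can fail afterwards. It also follows that, at every positive temperature, every finite number of levels occurs for suitable sets.

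\vspace*{0.25in} \noindent {\bf Index Terms: Bilinear models; Replica symmetry breaking; Overlaps; Ruelle cascades}.

\section{Introduction}

Parisi's replica symmetry breaking (rsb) ansatz \cite{Par79} describes a disordered system by a monotone function, the order parameter, which records how similar two samples from the Gibbs measure are. Its prediction for the Sherrington-Kirkpatrick (SK) free energy was proved in \cite{Gue03,Tal06}. After a negligible perturbation of the Hamiltonian, and along subsequences, the overlaps are also known to take the form that the ansatz prescribes, for one species of spins \cite{Pan13} and for several \cite{Pan15}. Bilinear models, whose covariance is not convex, took much longer. Their free energies were recently determined for centered Ising spins \cite{CIM26}, spherical spins \cite{CM26}, and general bounded independent spins \cite{BCHIM26}.

Less is known about which order parameters actually arise. For mixed $p$-spin models there are structural results \cite{AC15}, criteria for a given number of levels \cite{Zho23}, and examples of arbitrary finite depth \cite{AL26}. In the generalized random energy models \cite{Der85,BK04}, a hierarchy is built into the covariance. With several species, one can also ask whether they all break the symmetry together. Under assumptions ensuring that the species interact, Bates and Sohn \cite{BS22} proved that they do in convex spherical models. Chen and Mourrat \cite{CM24} proved it for independent spins without convexity. Both proofs use an explicit free energy functional for the spins at hand.

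Stojnic \cite{Sto23} considers the bilinear Hamiltonian over two \emph{arbitrary} sets. The replica computation there introduces a Parisi matrix for each set. It assumes that the two matrices have the same block sizes, while noting that there is no evident reason for this. It is also remarked there that finitely many levels, beyond the first, are rarely seen. Both remarks lead to one question: as the two sets vary, with the Hamiltonian, the dimensions and the temperature held fixed, which pairs of Parisi order parameters occur?

We answer this question in Theorem \ref{thm:main}. For $r$ levels, the pairs that occur are precisely the solutions of the $2r+3$ inequalities (\ref{eq:finite}), and conditions (A1)--(A3) below cover the general case. We are not aware of an earlier characterization of this kind. For the bilinear Hamiltonian, the necessity part extends the simultaneous breaking of \cite{BS22,CM24} to all limits of Parisi form, for arbitrary reference measures on unit vectors and with explicit constants. It also identifies the only exception, which is that one of the overlaps reaches one. The sufficiency part shows that there are no further universal restrictions on the order parameter.

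Section \ref{sec:model} derives the inequalities from the Gram matrices of the spins and their local fields. Section \ref{sec:constr} constructs the sets. Section \ref{sec:gen} returns to the two remarks above. No free energy formula, from \cite{Sto23} or elsewhere, is used.

\section{Order parameters of the general bilinear model}
\label{sec:model}

\subsection{Mathematical description of the models and their overlaps}

Fix $\alpha,\beta\in(0,\infty)$ and $m=m(n)$ with $m/n\to\alpha$. Let $G\in\mR^{m\times n}$ have i.i.d. standard normal entries, and set
\begin{equation}
J=G/\sqrt n,\qquad H_J(\x,\y)=\beta n\,\y^TJ\x=\beta\sqrt n\,\y^TG\x.
\end{equation}
Our $\beta$ is the scaled inverse temperature $\bar\beta$ of \cite{Sto23}. A \emph{reference measure} is a probability measure $\mu_n$ on $\mS^{n-1}\times\mS^{m-1}$, possibly random, that is independent of $G$. The main example is the uniform measure on $\cX\times\cY$ for finite sets $\cX,\cY$. We write $\langle\cdot\rangle$ for the average over independent samples (replicas) $(\x^i,\y^i)$, $i\geq1$, from the Gibbs measure, which is proportional to $e^{H_J}\mu_n$. The overlaps are $P_{ij}=(\x^i)^T\x^j$ and $Q_{ij}=(\y^i)^T\y^j$.

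The probabilistic form of the ansatz uses the Ruelle array $U_{ij}=e^{-t_{ij}}$, where $t_{ij}$ is the time at which $i$ and $j$ merge in the Bolthausen-Sznitman coalescent. We use the following standard facts \cite{Rue87,BS98,GG98,Pan13}.
\begin{itemize}
\item[(R1)] $U$ is symmetric and exchangeable, $U_{ii}=1$, $U_{12}$ is uniform on $[0,1]$, and $U_{ij}\geq U_{ih}\wedge U_{hj}$.
\item[(R2)] Given $U^N=(U_{ij})_{i,j\leq N}$, the law of $U_{i,N+1}$, $i\leq N$, is $\frac1N({\rm Leb}_{[0,1]}+\sum_{h\leq N,h\neq i}\delta_{U_{ih}})$.
\item[(R3)] Let $0<u<v<1$ and $L\geq2$. The matrix with unit diagonal, entries $v$ elsewhere in $L$ diagonal blocks of size $L$, and entries $u$ outside these blocks lies in the support of the law of $U^{L^2}$. (All merger rates of the coalescent are positive.)
\item[(R4)] Let $0<m_1<\dots<m_r<1$. In a tree of depth $r$, weight the children of each node of depth $k-1$ by the points of an independent Poisson process of intensity $m_kw^{-1-m_k}dw$. Sample leaves with probabilities proportional to the products of the weights on their paths. The depths of their last common ancestors have the same joint law as $(\#\{k:m_k\leq U_{ij}\})_{i,j}$.
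\end{itemize}

An \emph{order parameter} is a pair of nondecreasing right-continuous functions $p,q:[0,1]\to[0,1]$ with $p(1)=q(1)=1$. A sequence of models \emph{has order parameter} $(p,q)$ if, under $\mE\langle\cdot\rangle$ and for every $N$,
\begin{equation}\label{eq:ansatz}
(P_{ij},Q_{ij})_{i,j\leq N}\longrightarrow(p(U_{ij}),q(U_{ij}))_{i,j\leq N}\quad\mbox{in law}.
\end{equation}
This is what we mean by a limit of Parisi form. The block sizes of the two sides are the locations in $(0,1)$ of the jumps of $p$ and of $q$. The definition does not require them to agree.

For a right-continuous function $F$ of bounded variation on $[0,1]$, put
\begin{equation}\label{eq:hat}
\hat F(u)=F(1)-\int_0^1F(u\vee v)\,dv=\int_{(u,1]}v\,dF(v).
\end{equation}
We call $(p,q)$ \emph{admissible} if the following three conditions hold.
\begin{itemize}
\item[(A1)] $\beta^2\hp(0)\hq(0)\leq\sqrt\alpha$.
\item[(A2)] $\beta^2\hp(0)^2q(0)\leq p(0)$ and $\beta^2\hq(0)^2p(0)\leq\alpha q(0)$.
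\item[(A3)] The functions $\displaystyle a=\frac{\hp}{1+\beta^2\hp\hq}$ and $\displaystyle b=\frac{\hq}{\alpha+\beta^2\hp\hq}$ are nonincreasing.
\end{itemize}
After clearing the denominators, (A3) says that, for all $u<v$,
\begin{equation}\label{eq:A3}
\begin{split}
\beta^2\hp(u)\hp(v)\,(\hq(u)-\hq(v))&\leq\hp(u)-\hp(v),\\
\beta^2\hq(u)\hq(v)\,(\hp(u)-\hp(v))&\leq\alpha\,(\hq(u)-\hq(v)).
\end{split}
\end{equation}

In an $r$-rsb scheme, $(p,q)=(p_k,q_k)$ on $[m_k,m_{k+1})$, where $0=m_0<m_1<\dots<m_{r+1}=1$. On this interval, $\hp$ and $\hq$ take the values
\begin{equation}\label{eq:eig}
\lambda_k=1-p_r+\sum_{j=k+1}^rm_j(p_j-p_{j-1}),\qquad
\bar\lambda_k=1-q_r+\sum_{j=k+1}^rm_j(q_j-q_{j-1}).
\end{equation}
Up to indexing, these are the eigenvalues of the two Parisi matrices in \cite{Sto23}. With $p_{-1}=q_{-1}=0$, $\lambda_{-1}=\lambda_0$ and $\bar\lambda_{-1}=\bar\lambda_0$, admissibility reads
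\begin{equation}\label{eq:finite}
\beta^2\lambda_0\bar\lambda_0\leq\sqrt\alpha,\qquad
\left\{\begin{aligned}
\beta^2\lambda_{k-1}\lambda_k\,(q_k-q_{k-1})&\leq p_k-p_{k-1}\\
\beta^2\bar\lambda_{k-1}\bar\lambda_k\,(p_k-p_{k-1})&\leq\alpha\,(q_k-q_{k-1})
\end{aligned}\right.
\qquad(0\leq k\leq r).
\end{equation}

We also need the Marchenko-Pastur law and the convergence of the spectral edge \cite{BaiSil10}. Almost surely and in all moments, $\|J\|\to1+\sqrt\alpha$, $\frac1n\tr(J^TJ)^d\to\tau^x_d$ and $\frac1n\tr(JJ^T)^d\to\tau^y_d$, where
\begin{equation}\label{eq:MP}
\sum_{d\geq0}\tau_d^x\theta^d=1+t,\qquad\sum_{d\geq0}\tau_d^y\theta^d=\alpha+t,\qquad\theta=\theta(t)=\frac{t}{(1+t)(\alpha+t)}.
\end{equation}
Here $t\mapsto\theta(t)$ is an increasing bijection from $[0,\sqrt\alpha)$ onto $[0,(1+\sqrt\alpha)^{-2})$.

\subsection{A replica approach to the constraints}

Throughout this subsection we assume (\ref{eq:ansatz}). Let $\cA$ be the space of right-continuous functions of bounded variation on $[0,1]$ that are constant on every subinterval of $[0,1)$ on which $p+q$ is constant. For $F\in\cA$ and $u<1$, the value $F(u)$ is a Borel function of $p(u)+q(u)$.

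\step{1) Determining the replica sums}
The following is the multiplication rule for Parisi matrices with zero replicas (see \cite{MP91}):
\begin{equation}\label{eq:star}
(F*\Phi)(u)=uF(u)\Phi(u)-\int_0^uF\Phi+\hat F(u)\Phi(u)+F(u)\hat\Phi(u).
\end{equation}
The space $\cA$ is closed under $*$, and
\begin{equation}\label{eq:mult}
\widehat{F*\Phi}=\hat F\hat\Phi,\qquad(F*\Phi)(0)=\hat F(0)\Phi(0)+F(0)\hat\Phi(0).
\end{equation}
The second identity is immediate. For smooth functions, $(\hat F)'=-uF'$ and $(F*\Phi)'=\hat F\Phi'+F'\hat\Phi$, so both sides of the first identity have the same derivative and vanish at $1$. The general case follows by bounded pointwise approximation.

Write $\sum'_hc_h=\sum_{h\leq N}c_h-Nc_{N+1}$. For $i,j\leq N$,
\begin{equation}\label{eq:repsum}
\mE\Big[{\sum_h}'F(U_{ih})\Phi(U_{hj})\,\Big|\,U^N\Big]=(F*\Phi)(U_{ij}).
\end{equation}
To see this, put $u=U_{ij}$. By the ultrametricity in (R1), for every $h$,
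\[
F(U_{ih})\Phi(U_{hj})=(F\Phi)(U_{ih}\wedge u)+[F(U_{ih}\vee u)-F(u)]\Phi(u)+F(u)[\Phi(U_{jh}\vee u)-\Phi(u)].
\]
By (R2), $\mE[\sum'_hf(U_{ih})\,|\,U^N]=f(1)-\int_0^1f$ for any bounded $f$, which may depend on $U^N$. Applying this to the three terms gives (\ref{eq:star}).

\step{2) Determining the overlaps of the local fields}
Let $M_{ij}$ be a function of $J$ and of the replicas $i,j$. We say that $M$ has \emph{profile} $F\in\cA$ if
\[
\mE\langle\phi\,M_{ij}\rangle\longrightarrow\mE\big[\phi(p(U^N),q(U^N))F(U_{ij})\big]
\]
for all $N$, all $i,j\leq N$, and all continuous functions $\phi$ of the overlaps of the first $N$ replicas. Set
\[
M^{(2d)}_{ij}=(\x^i)^T(J^TJ)^d\x^j,\qquad M^{(2d+1)}_{ij}=(\y^i)^TJ(J^TJ)^d\x^j.
\]
We show by induction that $M^{(s)}$ has profile $F_s$, where $F_0=p$, $F_s=0$ for $s<0$, and, for $s\geq1$,
\begin{equation}\label{eq:rec}
F_s=\begin{cases}
\beta\,q*F_{s-1}+\sum_{d\geq0}\tau_d^xF_{s-2-2d},&s\mbox{ odd},\\[2pt]
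\beta\,p*F_{s-1}+\sum_{d\geq0}\tau_d^yF_{s-2-2d},&s\mbox{ even}.
\end{cases}
\end{equation}
Let $f$ be a continuous function of $N$ replicas that is polynomial in $J$. Since $\mu_n$ is independent of $G$, Gaussian integration by parts gives
\[
\mE\langle J_{\iota\kappa}f\rangle=\frac1n\mE\Big\langle\frac{\partial f}{\partial J_{\iota\kappa}}\Big\rangle+\beta\,\mE\Big\langle f{\sum_h}'\y^h_\iota\x^h_\kappa\Big\rangle.
\]
For odd $s$, apply this to the leftmost $J$ in $\phi M_{ij}^{(s)}$. Differentiating one of the factors $J^T$ produces a trace. Differentiating one of the other factors $J$ produces a term that is $O(\|J\|^{s-2}/n)$. Hence
\[
\mE\langle\phi M_{ij}^{(s)}\rangle=\beta\,\mE\Big\langle\phi{\sum_h}'Q_{ih}M^{(s-1)}_{hj}\Big\rangle+\sum_{0\leq2d\leq s-2}\mE\Big\langle\phi\,\frac{\tr(J^TJ)^d}{n}M_{ij}^{(s-2-2d)}\Big\rangle+O(1/n).
\]
In the first term, use the induction hypothesis with the test functions $\phi Q_{ih}$, and then (\ref{eq:repsum}). In the second, replace the traces by their limits. This gives (\ref{eq:rec}). For even $s$, the same computation applied to the leftmost $J^T$ has $P_{ih}$ and $JJ^T$ in place of $Q_{ih}$ and $J^TJ$.

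\step{3) Deriving (A2) and (A3)}
Suppose that the arrays $M$ are positive semidefinite and have profile $F\in\cA$. Then $\mE[\phi\sum_{i,j}c_ic_jF(U_{ij})]\geq0$ for every $c\in\mR^N$ and every continuous $\phi\geq0$. Each $F(U_{ij})$ is almost surely a Borel function of the limiting overlaps, so the matrix $(F(U_{ij}))_{i,j\leq N}$ is almost surely positive semidefinite. Let $u<v$ be continuity points of $F$ in $(0,1)$. Applying $F$ entrywise to the matrix in (R3) then gives a positive semidefinite matrix. Two of its eigenvalues are
\[
F(1)+(L-1)F(v)-LF(u)\quad\mbox{and}\quad F(1)+(L-1)F(v)+L(L-1)F(u).
\]
Letting $L\to\infty$ gives $F(v)\geq F(u)\geq0$. By right-continuity and (\ref{eq:hat}), $F(0)\geq0$ and $\hat F$ is nonincreasing on $[0,1)$.

We apply this to the Gram matrix of the vectors $J\x^i-\eta\y^i$, where $\eta\in\mR$. By (\ref{eq:rec}), its profile is
\[
F=F_2-2\eta F_1+\eta^2q=\alpha p+\beta^2p*(q*p)-2\eta\beta\,q*p+\eta^2q.
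\]
By (\ref{eq:mult}),
\begin{align*}
\hat F&=\alpha\hp+\hq\,(\beta\hp-\eta)^2,\\
F(0)&=\alpha p(0)+2\beta p(0)\hq(0)(\beta\hp(0)-\eta)+q(0)(\beta\hp(0)-\eta)^2.
\end{align*}
Both $F(0)$ and $\hat F(u)-\hat F(v)$, for $u<v<1$, are nonnegative polynomials in $\eta$ of degree at most two. Their discriminants are therefore nonpositive, that is,
\begin{align*}
p(0)\big[\alpha q(0)-\beta^2\hq(0)^2p(0)\big]&\geq0,\\
(\hp(u)-\hp(v))\big[\alpha(\hq(u)-\hq(v))-\beta^2\hq(u)\hq(v)(\hp(u)-\hp(v))\big]&\geq0.
\end{align*}
In each line the first factor is nonnegative, and when it vanishes the bracket is nonnegative anyway. This proves the second inequalities in (A2) and (\ref{eq:A3}); the case $v=1$ is trivial because $\hq(1)=0$. The first inequalities follow in the same way from the vectors $J^T\y^i-\eta\x^i$, with $\tau_0^x=1$ in place of $\tau_0^y=\alpha$.

\step{4) Deriving (A1)}
We have $|\hat F_s(0)|=|\lim\mE\langle M^{(s)}_{11}-M^{(s)}_{12}\rangle|\leq2(1+\sqrt\alpha)^s$. Thus, for $0\leq t<\sqrt\alpha$ and $\theta=\theta(t)$, the series $\Sigma_0=\sum_d\theta^d\hat F_{2d}(0)$ and $\Sigma_1=\sum_d\theta^d\hat F_{2d+1}(0)$ converge absolutely. By (\ref{eq:MP}), (\ref{eq:mult}) and (\ref{eq:rec}),
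\[
\Sigma_0=\hp(0)+\beta\hp(0)\theta\Sigma_1+\theta(\alpha+t)\Sigma_0,\qquad\Sigma_1=\beta\hq(0)\Sigma_0+\theta(1+t)\Sigma_1.
\]
Eliminating $\Sigma_1$ gives
\[
\big(\alpha-t\beta^2\hp(0)\hq(0)\big)\Sigma_0=\alpha(1+t)\hp(0).
\]
If (A1) failed, the choice $t=\alpha/(\beta^2\hp(0)\hq(0))<\sqrt\alpha$ would make the left side zero and the right side positive.

We record the outcome.

\begin{theorem}\label{thm:nec}
For any reference measures, if (\ref{eq:ansatz}) holds along a subsequence, then $(p,q)$ is admissible.
\end{theorem}
\begin{proof}
Apply steps 1--4 along that subsequence.
\end{proof}

\section{Poissonian superpositions of Gaussian layers}
\label{sec:constr}

We now turn to the converse. The functions $a$ and $b$ from (A3) will serve as variances. Each decrease of $a$ adds a layer of Gaussian vectors to $\cX$, and each decrease of $b$ adds one to $\cY$. The points of the sets are sums of one vector from each layer, as in superposition coding \cite{Cov72,MGS10}. The vectors carry Ruelle's Poissonian weights, whose behavior under tilting is classical \cite{Rue87,BS98}. The difficulty is that a product $\cX\times\cY$ has no tree structure common to its two factors, so the Hamiltonian has to create one. A similar emergence of a hierarchy was found for nonhierarchical random energy models in \cite{BolKis09}.

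\subsection{Reduction to one side per level}

Let $\Omega=\{(a,b)\in[0,\infty)^2:\beta^2ab<(1+\sqrt\alpha)^{-2}\}$. For $(a,b)\in\Omega$, define $t\in[0,\sqrt\alpha)$ by $\theta(t)=\beta^2ab$, and set
\[
\Psi(a,b)=\big(a(1+t),\,b(\alpha+t)\big).
\]
The product of the two components is $t/\beta^2$. Hence $\Psi$ is a smooth bijection from $\Omega$ onto the set of $(\lambda,\bar\lambda)\in[0,\infty)^2$ with $\beta^2\lambda\bar\lambda<\sqrt\alpha$, and its inverse is the map in (A3). Both components are nondecreasing in each variable.

Call an admissible order parameter \emph{simple} if it is an $r$-rsb scheme for some $r\geq0$, the inequalities in (A1) and (A2) are strict, $a$ and $b$ are positive on $[0,1)$, and exactly one of $a$ and $b$ decreases at each of $m_1,\dots,m_r$.

\begin{lemma}\label{lem:simple}
Every admissible order parameter is an almost everywhere limit of simple ones.
\end{lemma}
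\begin{proof}
It suffices to make three successive approximations in $L^1$. By (A1), there is $\kappa>0$ with $\beta^2\hp(0)^2\leq\kappa$ and $\kappa\beta^2\hq(0)^2\leq\alpha$. For small $\epsilon>0$, replace $(p,q)$ by $(\kappa\epsilon+(1-\kappa\epsilon)p,\ \epsilon+(1-\epsilon)q)$. This multiplies $\hp$ by $1-\kappa\epsilon$ and $\hq$ by $1-\epsilon$, so (\ref{eq:A3}) is preserved and (A1) becomes strict. The first inequality of (A2) becomes strict because
\[
\beta^2(1-\kappa\epsilon)^2\hp(0)^2\big(\epsilon+(1-\epsilon)q(0)\big)\leq(1-\kappa\epsilon)^2(\kappa\epsilon+p(0))<\kappa\epsilon+(1-\kappa\epsilon)p(0),
\]
and likewise for the second. We may therefore assume strictness.

Next, for a large integer $j$, put
\[
p^{(j)}(u)=1-\int_{(\lfloor ju\rfloor/j,\,1]}\frac{jv}{\lceil jv\rceil}\,dp(v),
\]
and define $q^{(j)}$ in the same way. Their transforms (\ref{eq:hat}) are $\hp(\lfloor ju\rfloor/j)$ and $\hq(\lfloor ju\rfloor/j)$, so (A3) and the strict (A1) are preserved. By dominated convergence, $(p^{(j)},q^{(j)})\to(p,q)$ at $0$ and at all continuity points. In particular, (A2) is strict for large $j$.

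Finally, an $r$-rsb scheme is determined by the $m_k$ and by the nonincreasing values $(a_k,b_k)\in\Omega$ of $(a,b)$. Indeed, $(\lambda_k,\bar\lambda_k)=\Psi(a_k,b_k)$ and $p_k=1-\lambda_r-\sum_{j=k+1}^r(\lambda_{j-1}-\lambda_j)/m_j$, with the analogous formula for $q_k$. These formulas are continuous in all the parameters. Add a small constant to all $a_k$ and $b_k$, delete the steps at which neither changes, and split each step at which both change into two nearby steps. The strict inequalities, which imply $p_0,q_0>0$, survive these changes.
\end{proof}

\subsection{An exactly solvable $r$-rsb model}

Fix a simple order parameter. Put $D_k=\diag(a_kI_n,b_kI_m)$ for $0\leq k\leq r$, and $D_{r+1}=0$. For $1\leq k\leq r+1$, let
\[
\Delta_k=D_{k-1}-D_k,\qquad\gamma_k={\cal N}\big(0,\Delta_k/(nm_k)\big)\quad\mbox{on }\mR^n\times\mR^m.
\]
Let $\bv_0\sim{\cal N}(0,\Delta_0/n)$, where $\Delta_0=\diag(a_*I_n,b_*I_m)$ and
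\[
a_*=\frac{p_0-\beta^2\lambda_0^2q_0}{(1+\beta^2\lambda_0\bar\lambda_0)^2}>0,\qquad b_*=\frac{\alpha q_0-\beta^2\bar\lambda_0^2p_0}{(\alpha+\beta^2\lambda_0\bar\lambda_0)^2}>0.
\]
The vector $(a_*,b_*)$ is the derivative of $\Psi^{-1}$ at $(\lambda_0,\bar\lambda_0)$ in the direction $(p_0,q_0)$. For $1\leq k\leq r$, let $\Pi_k$ be a Poisson process of pairs $(w,\bv)$ with intensity $m_kw^{-1-m_k}dw\,\gamma_k(d\bv)$. All these objects are independent of each other and of $G$. Define the almost surely finite measure
\begin{equation}\label{eq:rho}
\rho=\sum_{(w_1,\bv_1)\in\Pi_1}\cdots\sum_{(w_r,\bv_r)\in\Pi_r}w_1\cdots w_r\;{\cal N}\big(\bv_0+\bv_1+\dots+\bv_r,\ D_r/n\big).
\end{equation}
Each of $\gamma_1,\dots,\gamma_r$ is supported on $\mR^n\times\{0\}$ or on $\{0\}\times\mR^m$. Therefore $\rho$ is a \emph{product} measure $\rho_x\otimes\rho_y$, and both factors have positive densities.

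To remove the randomness of $\rho$ later, we treat two matrices at once. In this subsection, $J$ and $J'$ are deterministic sequences that are \emph{typical}: both satisfy the limits stated above (\ref{eq:MP}), and $\frac1n\|J-J'\|_F^2\to2\alpha$. Two independent copies of $G/\sqrt n$ are almost surely typical. We also allow any measurable Hamiltonians $H,H'$ with
\begin{equation}\label{eq:pert}
\sup_{\z\in\mR^{n+m}}\big(|H(\z)-H_J(\z)|+|H'(\z)-H_{J'}(\z)|\big)=o(n).
\end{equation}
We call $H=H_J$, $H'=H_{J'}$ the \emph{quadratic case}. Primes mark the objects built from $J'$ and $H'$. The dimension $n$ is large, and $O(\cdot)$ for matrices refers to the operator norm.

\step{1) Determining the transition kernels}
Starting from $Z_{r+1}=e^H$, define, for $k=r+1,\dots,1$,
\[
Z_{k-1}(\z)=\Big(\int Z_k(\z+\bv)^{m_k}\gamma_k(d\bv)\Big)^{1/m_k},\qquad g_k(\z,\bv)=\frac{Z_k(\z+\bv)}{Z_{k-1}(\z)},
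\]
and the probability kernels $\nu_k(\z,d\bv)=g_k(\z,\bv)^{m_k}\gamma_k(d\bv)$.

We compute these in the quadratic case. Write $H_J(\z)=\frac n2\z^TW\z$ with $W=\beta\left(\begin{smallmatrix}0&J^T\\J&0\end{smallmatrix}\right)$. For $D=\diag(aI_n,bI_m)$ with $(a,b)\in\Omega$, set
\[
T=(I-DW)^{-1},\qquad C=TD=DT^T,\qquad K=WT=W+WCW.
\]
With $\theta=\beta^2ab$, we have $(DW)^2=\theta\diag(J^TJ,JJ^T)$. So $T=(I+DW)(I-(DW)^2)^{-1}$ exists and is $O(1)$, locally uniformly on $\Omega$. For a matrix on $\mR^n\times\mR^m$, let $\tr_2$ denote the pair of traces of its two diagonal blocks. By (\ref{eq:MP}),
\begin{equation}\label{eq:traces}
\tfrac1n\tr_2C\to\Psi(a,b),\qquad\tfrac1n\tr_2K\to\beta^2(1+t)(\alpha+t)\,(b,a).
\end{equation}
The traces are power series in $(a,b)$ with a common geometric majorant, so their derivatives converge too. The lower left block of $K$ is $K_{yx}=\beta J(I-\theta J^TJ)^{-1}$.

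Let $T_k,C_k,K_k$ correspond to $D_k$. Direct multiplication gives
\begin{equation}\label{eq:resolv}
(I-\Delta_kK_k)^{-1}=T_k^{-1}T_{k-1}=I+\Delta_kK_{k-1},\qquad T_{k-1}\Delta_kT_k^T=C_{k-1}-C_k.
\end{equation}
Suppose that $Z_k(\z)$ is proportional to $\exp(\frac n2\z^TK_k\z)$, as it is for $k=r+1$. The matrix $I-s\Delta_kK_k=(I-(D_k+s\Delta_k)W)T_k$ is invertible for all $s\in[0,1]$. Hence $I-\Delta_k^{1/2}K_k\Delta_k^{1/2}$ is positive definite, and the integral defining $Z_{k-1}$ converges. Completing the square and using (\ref{eq:resolv}), we find that $Z_{k-1}(\z)$ is proportional to $\exp(\frac n2\z^TK_{k-1}\z)$ and that
\begin{equation}\label{eq:kernel}
\nu_k(\z,\cdot)={\cal N}\Big(\Delta_kK_{k-1}\z,\ \frac{T_k^{-1}T_{k-1}\Delta_k}{nm_k}\Big).
\end{equation}
Consider the chain $\z_0=\bv_0$, $\z_k=\z_{k-1}+\bv_k$ with $\bv_k\sim\nu_k(\z_{k-1},\cdot)$, and put $\xi_k=T_k\z_k$. Then $\xi_{r+1}=\z_{r+1}$. By (\ref{eq:resolv}) and (\ref{eq:kernel}), $\xi$ has independent increments, with
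\begin{equation}\label{eq:incr}
\xi_0\sim{\cal N}\Big(0,\frac{T_0\Delta_0T_0^T}{n}\Big),\qquad\xi_k-\xi_{k-1}\sim{\cal N}\Big(0,\frac{C_{k-1}-C_k}{nm_k}\Big).
\end{equation}

Under (\ref{eq:pert}), every $Z_k$ is uniformly within a factor $e^{o(n)}$ of its value in the quadratic case. The same is then true of the densities of the kernels $\nu_k$.

\step{2) Determining the overlaps in an ideal forest}
The \emph{ideal forest} consists of two trees of depth $r$, one for $H$ and one for $H'$, with both roots at the position $\bv_0$. A node of depth $k-1$ at position $\z$ has children with weights $w$ and positions $\z+\bv$, where $(w,\bv)$ runs over a Poisson process of intensity
\begin{equation}\label{eq:children}
m_kw^{-1-m_k}dw\ \nu_k(\z,d\bv),
\end{equation}
with $\nu_k'$ in the second tree. Children are ranked by decreasing weight. Given the earlier generations, different nodes use independent processes. To draw a replica from a tree, choose a leaf as in (R4), and add to its position $\z$ an independent vector with law $\nu_{r+1}(\z,\cdot)$, or $\nu'_{r+1}(\z,\cdot)$ in the second tree.

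The weights form two independent copies of the cascade in (R4), and they are independent of the positions. We may therefore condition on the genealogy of finitely many replicas. Their positions then follow the chain of step 1, branching along a fixed finite forest. By the last remark of step 1, the following holds.
\begin{itemize}
\item[($\dagger$)] An event concerning a fixed finite number of positions that has exponentially small probability in the quadratic case also has exponentially small probability under (\ref{eq:pert}).
\end{itemize}

In the quadratic case, the covariances in (\ref{eq:incr}) are $O(1/n)$. By Bernstein's inequality, a fixed deviation of any overlap from its mean has exponentially small probability. The matrix $T_0\Delta_0T_0^T$ is the derivative of $C$ at $D_0$ in the direction $\Delta_0$, so $\frac1n\tr_2(T_0\Delta_0T_0^T)\to(p_0,q_0)$ by the choice of $(a_*,b_*)$. For two replicas whose last common ancestor has depth $k$, the mean overlaps therefore tend to
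\[
(p_0,q_0)+\sum_{j=1}^k\frac{(\lambda_{j-1}-\lambda_j,\ \bar\lambda_{j-1}-\bar\lambda_j)}{m_j}=(p_k,q_k).
\]
The self-overlaps have the additional term $(\lambda_r,\bar\lambda_r)$ and tend to $(1,1)$. By ($\dagger$) and (R4), the overlap arrays of the two ideal trees converge, under (\ref{eq:pert}), to two independent copies of $(p(U),q(U))$.

\step{3) Separating the kernels of different nodes}
Fix $1\leq k\leq r$ and two distinct nodes of depth $k-1$ in the ideal forest. Let $\nu$ and $\tilde\nu$ be the laws of the increments $\bv$ of their children. We claim that
\begin{equation}\label{eq:sep}
\int\min(d\nu,d\tilde\nu)\longrightarrow0\quad\mbox{in probability}.
\end{equation}
Let $\delta$ be the difference of the means in (\ref{eq:kernel}), evaluated at the two nodes. The covariances in (\ref{eq:kernel}) are $O(1/n)$. If $\|\delta\|_2\geq c$ for a constant $c>0$, a half-space separates the two Gaussians up to an exponentially small mass, and the factors $e^{o(n)}$ do not change this. By ($\dagger$), it remains to find $c$ such that $\|\delta\|_2<c$ is exponentially unlikely in the quadratic case. There $\delta$ is a centered Gaussian vector with covariance $O(1/n)$, so it suffices to show that $\liminf\mE\|\delta\|_2^2>0$.

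Let $k\geq2$, and say that the first node is in the first tree. Its mean is $\Delta_kW\xi_{k-1}$, and its increment $\xi_{k-1}-\xi_{k-2}$ is independent of all other increments that enter $\delta$. Thus
\[
\mE\|\delta\|_2^2\geq\frac{\tr\big(\Delta_kW(C_{k-2}-C_{k-1})W\Delta_k\big)}{nm_{k-1}}=\frac{\tr\big(\Delta_k(K_{k-2}-K_{k-1})\Delta_k\big)}{nm_{k-1}}.
\]
For $a,b>0$, both components of the second limit in (\ref{eq:traces}) are strictly increasing in $a$ and in $b$. The right side therefore has a positive limit.

If $k=1$, the two nodes are the roots, and $\delta=\Delta_1(K_0-K_0')\bv_0$. Since $a_*,b_*>0$ and $\Delta_1\neq0$, the mean $\mE\|\delta\|_2^2$ is at least a positive constant times $\frac1n\|(K_0-K_0')_{yx}\|_F^2$. Now $K_{yx}=\beta\sum_{d\geq0}\theta^dJ(J^TJ)^d$, and $J(J^TJ)^d$ is the gradient of the convex function $J\mapsto\tr(J^TJ)^{d+1}/(2d+2)$. By the monotonicity of such gradients,
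\[
\tr\big((J-J')^T(K_0-K_0')_{yx}\big)\geq\beta\|J-J'\|_F^2.
\]
Hence $\frac1n\|(K_0-K_0')_{yx}\|_F^2\geq\frac{\beta^2}n\|J-J'\|_F^2\to2\alpha\beta^2$, which completes the proof of (\ref{eq:sep}).

\step{4) Determining the Gibbs measures}
The \emph{real forest} is built from the processes in (\ref{eq:rho}). Its roots are again at $\bv_0$. A node of depth $k-1$ at position $\z$ has, for each $(w,\bv)\in\Pi_k$, a child of weight $wg_k(\z,\bv)$ at position $\z+\bv$, with $g_k'$ in the second tree. Children are ranked as before. Along a path, the factors $g_k$ multiply to $Z_r(\z_r)/Z_0(\bv_0)$. Consequently, replicas drawn from the two real trees by the rule of step 2 are exactly samples from the measures proportional to $e^H\rho$ and $e^{H'}\rho$.

Let $\cF_k=\sigma(\bv_0,\Pi_1,\dots,\Pi_k)$. By the Poisson mapping theorem, given $\cF_{k-1}$, the children of each single node of depth $k-1$ form a Poisson process of intensity (\ref{eq:children}). The only difference from the ideal forest is that the nodes of a generation now share $\Pi_k$.

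Truncate both forests by keeping the first $L$ children of each node. We claim that, for fixed $L$, the total variation distance between the laws of the truncated forests tends to zero. Assume this up to depth $k-1$. Condition on the past, and list the kernels of the finitely many kept nodes of that depth as $\nu^{(1)},\nu^{(2)},\dots$. Let $A_j$ be the set on which the density of $\nu^{(j)}$ with respect to $\gamma_k$ strictly exceeds all the other densities. These sets are disjoint, and
\[
\nu^{(j)}(A_j^c)\leq\sum_{i\neq j}\int\min(d\nu^{(i)},d\nu^{(j)}).
\]
For each $j$, discard the children of node $j$ whose increments lie outside $A_j$. The remaining families have the same joint law in both forests, because restrictions of $\Pi_k$ to disjoint sets are independent. In either forest, the increments of the first $L$ children of node $j$ are i.i.d. with law $\nu^{(j)}$, so one of them is discarded with probability at most $L\nu^{(j)}(A_j^c)$. The two conditional laws of the next truncated generation are thus within $2L\sum_j\nu^{(j)}(A_j^c)$ in total variation. Together with (\ref{eq:sep}), this proves the claim.

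It remains to control the truncation uniformly in $n$. Choose exponents
\[
0<s_0<m_1<s_1<m_2<\dots<m_r<s_r=1.
\]
For a node, let $S$ be the sum, over all paths from that node to a leaf, of the product of the weights below the node. Let $S_L$ be the part of $S$ due to paths that use a child of rank greater than $L$. We show that, at depth $k$,
\[
\mE[S^{s_k}\,|\,\cF_k]\leq c_k,\qquad\mE[S_L^{s_k}\,|\,\cF_k]\leq c_k(L),
\]
with finite constants that do not depend on $n$ and satisfy $c_k(L)\to0$ as $L\to\infty$. At the leaves, $c_r=1$ and $c_r(L)=0$. Let $w_1>w_2>\dots$ be the points of a Poisson process of intensity $m_kw^{-1-m_k}dw$. The subadditivity of $w\mapsto w^{s_k}$, followed by Jensen's inequality given $\cF_k$, allows us to take
\[
c_{k-1}=\mE\Big(c_k\sum_iw_i^{s_k}\Big)^{s_{k-1}/s_k},\qquad
c_{k-1}(L)=\mE\Big(c_k(L)\sum_{i\leq L}w_i^{s_k}+c_k\sum_{i>L}w_i^{s_k}\Big)^{s_{k-1}/s_k}.
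\]
No independence between subtrees is used here. The sum $\sum_iw_i^{s_k}$ is positive stable of index $m_k/s_k>s_{k-1}/s_k$. So $c_{k-1}$ is finite, and $c_{k-1}(L)\to0$ by dominated convergence. At a root, $S$ is at least the product of the weights along the path of first children, whose law does not depend on $n$. Hence $S_L/S\to0$ in probability as $L\to\infty$, uniformly in $n$. The same bounds hold in the ideal forest.

We have arrived at the following statement.

\begin{proposition}\label{prop:solv}
Let $(p,q)$ be simple, let $J,J'$ be typical, and assume (\ref{eq:pert}). For large $n$, the measures $e^H\rho$ and $e^{H'}\rho$ are almost surely finite. The overlap arrays of their normalizations, including the diagonal entries, converge jointly in law to two independent copies of $(p(U),q(U))$.
\end{proposition}
\begin{proof}
Step 2 gives this limit for the ideal forest. Step 4, with $n\to\infty$ and then $L\to\infty$, transfers it to the real one. For $r=0$ the two forests coincide.
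\end{proof}

\subsection{Matching the constraints}
\label{sec:match}

We now replace $\rho$ by deterministic finite sets of unit vectors. From here on, $J$ and $J'$ are independent copies of $G/\sqrt n$. By dominated convergence, the conclusion of Proposition \ref{prop:solv} can be averaged over them.

\step{1) Unit norms}
In the quadratic case, Proposition \ref{prop:solv} shows that $\|\x\|_2$ and $\|\y\|_2$ tend to $1$ in probability. So there is a deterministic sequence $\epsilon_n\to0$ in $(0,1)$ such that the product set
\[
\cS=\{\x:|\|\x\|_2-1|\leq\epsilon_n\}\times\{\y:|\|\y\|_2-1|\leq\epsilon_n\}
\]
carries a fraction of the mass of $e^{H_J}\rho$ that tends to $1$ in probability. Define $H=H_J$ outside $\cS$, and
\[
H(\x,\y)=H_J\Big(\frac{\x}{\|\x\|_2},\frac{\y}{\|\y\|_2}\Big)+3\beta\|J\|\epsilon_nn\quad\mbox{on }\cS.
\]
Define $H'$ in the same way from $J'$. Then (\ref{eq:pert}) holds. Moreover, $H\geq H_J$ on $\cS$, so $\cS$ carries at least as large a fraction of the mass of $e^H\rho$. Conditioning on $\cS$ and normalizing the vectors therefore does not change the limit in Proposition \ref{prop:solv}. The result is exactly the Gibbs measure of $H_J$ for the reference measure $\pi_x\otimes\pi_y$, the normalized radial projection of $\rho|_{\cS}$. This reference measure is independent of $J$ and $J'$, and its factors have no atoms.

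\step{2) Finite sets}
Let $l=\lceil e^{3\beta(1+\sqrt\alpha)n}\rceil$. Let $\cX=\{\x^{(1)},\dots,\x^{(l)}\}$ and $\cY=\{\y^{(1)},\dots,\y^{(l)}\}$ consist of independent samples from $\pi_x$ and $\pi_y$, which are almost surely distinct. Let $f$ be the density of the Gibbs measure of the previous step with respect to $\pi_x\otimes\pi_y$. Then $1\leq\sup f\leq e^{2\beta n\|J\|}$, so $\sup f/l\to0$ in probability. For a bounded function $\phi$ of $N$ replicas, put
\[
V_\phi=l^{-2N}\sum_{i_1,j_1,\dots,i_N,j_N}\phi\big((\x^{(i_h)},\y^{(j_h)})_{h\leq N}\big)\prod_{h\leq N}f(\x^{(i_h)},\y^{(j_h)}).
\]
Take the expectation over the samples only. A term with distinct $i_h$ and distinct $j_h$ has mean $\langle\phi\rangle$. In any other term, bound $f$ by $\sup f$ for each replica that reuses an earlier index; the remaining factors $f$ are independent and have mean one. The proportion of terms with $d$ such replicas is $O(l^{-d})$. So the mean of $V_\phi$ is $\langle\phi\rangle+O(\sup f/l)$ whenever $\sup f\leq l$. The same estimate applies to $V_\phi^2=V_{\phi\otimes\phi}$, and hence $V_\phi-\langle\phi\rangle\to0$ in probability. The Gibbs average of $\phi$ for the uniform measure on $\cX\times\cY$ is $V_\phi/V_1$. The joint limit in Proposition \ref{prop:solv} thus also holds for these random sets.

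\step{3) Deterministic sets}
Let $\phi$ be a continuous function of finitely many overlaps, and let $\bar\phi=\mE\,\phi(p(U),q(U))$. The quantity $B_\phi=\mE_J\langle\phi\rangle_J$ depends only on the random sets. We have $\mE B_\phi\to\bar\phi$. Since the two limiting arrays are independent, we also have
\[
\mE B_\phi^2=\mE\big[\langle\phi\rangle_J\langle\phi\rangle_{J'}\big]\to\bar\phi^2.
\]
So $B_\phi\to\bar\phi$ in probability. Countably many such $\phi$ define a metric for the convergence in law of overlap arrays. We can therefore choose, for each $n$, one realization of $(\cX,\cY)$ so that (\ref{eq:ansatz}) holds.

This gives the main result.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in(0,\infty)$ and $m/n\to\alpha$. For an order parameter $(p,q)$, the following are equivalent.
\begin{itemize}
\item[(i)] Conditions (A1), (A2) and (A3) hold.
\item[(ii)] There are deterministic sets $\cX_n\subset\mS^{n-1}$ and $\cY_n\subset\mS^{m-1}$, with $\lceil e^{3\beta(1+\sqrt\alpha)n}\rceil$ points each for large $n$, such that the model with partition function $\sum_{\x\in\cX_n}\sum_{\y\in\cY_n}e^{\beta\sqrt n\,\y^TG\x}$ has order parameter $(p,q)$.
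\item[(iii)] For some reference measures, which may be random and need not be products, (\ref{eq:ansatz}) holds along a subsequence.
\end{itemize}
For an $r$-rsb scheme, (i) is the system (\ref{eq:finite}).
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem \ref{thm:nec}. Steps 1--3 above prove (ii) for simple order parameters. Any admissible $(p,q)$ is, by Lemma \ref{lem:simple}, an almost everywhere limit of simple ones $(p^{(j)},q^{(j)})$. Since the off-diagonal entries of $U$ are uniform, $(p^{(j)}(U),q^{(j)}(U))\to(p(U),q(U))$ almost surely. In dimension $n$, use the sets built for $(p^{(j)},q^{(j)})$, with $j=j(n)\to\infty$ sufficiently slowly.
\end{proof}

\section{Generality of the results}
\label{sec:gen}

We return to the two remarks from \cite{Sto23}. The first corollary says when the block sizes must agree.

\begin{corollary}\label{cor:blocks}
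If a sequence of models has order parameter $(p,q)$, then, for $0\leq u<v<1$,
\[
p(v)-p(u)\geq\beta^2\hp(v)^2\,(q(v)-q(u)),\qquad q(v)-q(u)\geq\frac{\beta^2}{\alpha}\hq(v)^2\,(p(v)-p(u)).
\]
In particular, if $p(v)<1$ and $q(v)<1$, then on $[0,v]$ each of $p$ and $q$ is a Lipschitz function of the other, so they jump at the same points and are constant on the same intervals. One side can have fewer levels than the other only if its overlap equals $1$ at some $u<1$.
\end{corollary}
\begin{proof}
By (\ref{eq:A3}) and the monotonicity of $\hp$, the measure $-d\hp$ dominates $\beta^2\hp(v)^2(-d\hq)$ on $(0,v]$. Divide by the integration variable, using (\ref{eq:hat}), and integrate over $(u,v]$. The second inequality is analogous. Finally, $\hp(v)>0$ if and only if $p(v)<1$, and likewise for $q$.
\end{proof}

The second corollary shows that the bilinear form itself places no restriction on the number of levels.

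\begin{corollary}\label{cor:all}
Fix $\alpha,\beta\in(0,\infty)$, and say that an order parameter occurs if it satisfies (ii) of Theorem \ref{thm:main}.
\begin{itemize}
\item[(a)] The pair $(p,p)$ occurs whenever $\beta(1-\int_0^1p)\leq\min(1,\sqrt\alpha)$. For $\alpha=1$, it occurs if and only if the mean overlap $\int_0^1p$ is at least $1-1/\beta$.
\item[(b)] For any integers $r_x,r_y\geq0$, some pair of step functions occurs in which $p$ has exactly $r_x$ jumps and $q$ has exactly $r_y$ jumps in $(0,1)$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) The hypothesis says that $\beta^2\hp(0)^2\leq\min(1,\alpha)$. This gives (A1), (A2) and (\ref{eq:A3}) when $q=p$. For $\alpha=1$, the hypothesis is (A1) itself.

(b) Say $r_x\leq r_y=r$; the other case is analogous. Take any block sizes, and let $q_k=1-\epsilon(r+1-k)$ and $p_k=1-\epsilon\max(r_x-k,0)$. As $\epsilon\to0$, all the eigenvalues (\ref{eq:eig}) are $O(\epsilon)$, and $p_0,q_0\to1$. For $1\leq k\leq r_x$, both increments equal $\epsilon$. For $k>r_x$, we have $p_k-p_{k-1}=\lambda_k=0$. So (\ref{eq:finite}) holds for small $\epsilon$.
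\end{proof}

By part (a), any probability law on $[0,1]$, once it is contracted sufficiently towards $1$, is the overlap law of both sides of some bilinear model at the given temperature. This includes laws with any finite number of atoms and laws carried by Cantor sets.

Theorem \ref{thm:nec} and Corollary \ref{cor:blocks} apply to all limits of Parisi form of the asymmetric Little and square-root Hopfield models. External fields and the perturbations of \cite{Pan15} are allowed, since both can be absorbed into $\mu_n$. When $p=q=0$ on $[0,1)$, only (A1) is a constraint. It reads $\beta^2\leq\sqrt\alpha$, which agrees with the critical temperature for two full spheres \cite{BL20}. Thus no pair of sets keeps both overlaps at zero below that temperature.

\section{Conclusion}

We characterized the Parisi order parameters of Gaussian bilinear models over arbitrary sets of unit vectors, at every positive temperature and every aspect ratio. Positivity of two Gram matrices and the location of the spectral edge of $G$ give three conditions. Superpositions of Gaussian layers realize every order parameter that satisfies them.

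The sets we construct depend on the temperature and are not subsets of the binary cube. The characterization also leaves aside limits that are not of the form (\ref{eq:ansatz}), such as those produced by an exact sign symmetry, and the minmax models associated with perceptrons. It would be interesting to know which additional constraints appear when $\cX$ and $\cY$ are required to be binary.

\end{document}
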